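# MINIMAL LINEAR CLOSURES IN MEAN-FIELD THEORY: THE ONSET OF PARITY LEARNING WITH $k+1$ ORDER PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mean-field (MF) theory can model the selection of a few relevant inputs among $d$ isotropic ones by letting the weight prior adapt. MF-ARD does this with $d$ additional order parameters, and was proposed as the minimal closure of its kind. We determine the minimum over all *linear closures*, in which the prior precision matrix ranges over a linear space fixed before the target is known. We study the two-layer ReLU MF equations at infinite data and bounded total prior variance. We require a constant overlap with every target at a noise level independent of $d$. For $k$-sparse parity with fixed even $k$, (i) exactly $k+1$ order parameters are necessary and sufficient, and (ii) if the precisions are coordinate-wise, the answer is exactly $2k$. In the latter case the test error is $O(1/N)$ at width $N$, for sufficiently small $d$-independent noise. For even Hermite single-index targets in an arbitrary direction, (iii) the answer is $\Theta(d)$. The lower bounds hold for every rule that selects the prior. The constructions hold at the global minimum of the free energy under a sufficiently weak hyperprior, with no assumption of initial symmetry breaking.

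## 1 INTRODUCTION

A mean-field theory is useful when it describes learning with few order parameters. Anonymous (2026) argue that plain MF misses **input feature selection (IFS)**, the concentration of weight variance on relevant inputs. Their remedy, MF-ARD, gives each input coordinate its own prior precision through automatic relevance determination (ARD; MacKay, 1996; Tipping, 2001). Assuming an initial variance gap, and using a saddle-point approximation at infinite data, they obtain a critical noise for $k$-sparse parity that is independent of the ambient dimension $d$. They describe their $d$ precisions as the minimal closure that exposes IFS, and suggest full or low-rank covariances for rotated targets.

We ask how far this count can be reduced. If the support were known, one precision for relevant coordinates and one for the rest would do. The question is how many order parameters a single theory needs to serve *every* support. We answer it for **linear closures**, which track $n$ quadratic statistics of the weights, and find that the number does not grow with $d$. Our **contributions**, for ReLU networks at infinite data and bounded total prior variance, are as follows.

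(i) We **prove lower bounds**. With at most $k$ order parameters, or at most $2k-1$ coordinate-wise ones, the critical noise for $k$-sparse parity decays polynomially in $d$. This holds even if an oracle that knows the target sets their values (theorem 3.3).

(ii) We **construct matching closures** for even $k$. At the free-energy minimum, with a weak hyperprior and small $d$-independent noise, $k+1$ order parameters give constant overlap with every parity. A diagonal closure with $2k$ gives test error $O(1/N)$ (theorem 4.2).

(iii) We **settle the order for rotated single-index targets** with an even Hermite link. Constant overlap in every direction requires $\Omega(d)$ order parameters, and $2d-1$ suffice (corollary 5.1).

## 2 BACKGROUND

### 2.1 Order parameters and sparse selection

Bayesian theories of feature learning can be very small when the relevant features are supplied in advance. Rubin et al. (2024) use order parameters adapted to the teacher. Rubin et al. (2025) compare candidate patterns, including amplified variance along a given feature, through scaling arguments. MF-ARD fixes its statistics without knowing the support, and we keep that requirement.

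Gaussian families whose precision lies in a linear space go back to Anderson (1970); see Sturmfels & Uhler (2010) for their algebraic geometry. The closest precedent for our counts is the theory of neighbourly polytopes (Gale, 1963), used for sparse recovery by Donoho & Tanner (2005). Wang et al. (2026) use squared polynomials and Radon's theorem to show that linear scores need dimension exactly $\min\{2k,d-1\}$ to retrieve every set of at most $k$ among $d$ items.

Our diagonal result borrows both tools. The squared-polynomial construction directly gives positive precisions with $2k+1$ parameters. We save one parameter, and extend the obstruction to approximate selection. Our main result passes below this $2k$ barrier by using non-diagonal precisions, and needs a different lower bound.

| Theory | # OP | Targets | At $d$-independent noise |
|---|---|---|---|
| MF-ARD (Anonymous, 2026) | $d$ | $k$-parity | onset, given a variance gap |
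| Any linear closure | $\le k$ | $k$-parity | overlap vanishes |
| **Block closure** | $k+1$ | even $k$-parity | constant overlap |
| Any diagonal closure | $\le 2k-1$ | $k$-parity | overlap vanishes |
| **Diagonal closure** | $2k$ | even $k$-parity | error $O(1/N)$ |
| Any linear closure | $o(d)$ | single-index | overlap vanishes |
| **Tridiagonal closure** | $2d-1$ | even single-index | constant overlap |

Table 1: Worst-case behaviour over targets. "# OP" counts the order parameters added to plain MF. All rows but the first are proved here, under the conditions of theorems 3.3 and 4.2.

### 2.2 MF setup

We consider two classes of targets.

- **Parity:** $x$ is uniform on $\{\pm1\}^d$ and $y=\chi_S=\prod_{j\in S}x_j$, where $|S|=k\ge2$.
- **Single-index:** $x\sim\mathcal N(0,I_d)$ and $y=\mathrm{He}_p(v^\top x)/\sqrt{p!}$, where $v$ is any unit vector and $p\ge2$ is even.

The integers $k,p$ are fixed. Norms and inner products of functions are in $L^2$ of the input law, so $\|y\|=1$. Put
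$$\phi_w(x)=\max(0,w^\top x),\qquad \Sigma(w)=\|\phi_w\|^2=|w|^2/2,\qquad J(w)=\langle y,\phi_w\rangle .$$
The network is $N^{-\gamma}\sum_{i=1}^N a_i\phi_{w_i}$, with $\gamma\ge1/2$ and prior $a_i\sim\mathcal N(0,\sigma_a^2)$. Write $b=a/N^\gamma$ and $\sigma=\sigma_a/N^\gamma$. A precision matrix $\Lambda\succ0$, with covariance $C=\Lambda^{-1}$, defines the prior $\pi_\Lambda=\mathcal N(0,C)\otimes\mathcal N(0,\sigma^2)$ on $(w,b)$.

> **MF theory with precision $\Lambda$ (fixed point equations)**
> $$\frac{dq}{d\pi_\Lambda}\propto\exp\Big(-\frac{b^2\Sigma(w)}{2\kappa^2}+\frac{b\,\langle y-f_q,\phi_w\rangle}{\kappa^2}\Big),\qquad f_q=N\,\mathbb E_q[b\,\phi_w]. \tag{1}$$

For diagonal $\Lambda$, this is eq. (12) of Anonymous (2026) with its self-consistency condition, at infinite data. We retain all modes of $f_q$ and make no saddle-point approximation. The overlap with the target is $m_y=\langle f_q,y\rangle$, and the test error is $\|y-f_q\|^2$.

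### 2.3 Linear closures

A **closure with $n$ order parameters** is a space $\mathcal L=\mathrm{span}(M_1,\dots,M_n)$ of symmetric $d\times d$ matrices whose positive definite part $\mathcal L_+$ is nonempty. It is **diagonal** if every $M_i$ is diagonal. Its order parameters are the moments $\mathbb E_q[w^\top M_iw]$.

> **Linear closure (fixed point equations for $\Lambda\in\mathcal L_+$)**
> $$\Big(\alpha_0+\frac N2\Big)\operatorname{tr}(M_i\Lambda^{-1})=\frac{\alpha_0}{d}\operatorname{tr}M_i+\frac N2\,\mathbb E_q[w^\top M_iw],\qquad i=1,\dots,n. \tag{2}$$

Here $\alpha_0>0$ is the strength of the hyperprior. Taking $M_j=e_je_j^\top$ for $j\le d$ recovers the MF-ARD update, eq. (13) of Anonymous (2026).

Both sets of equations come from a free energy. Define
$$\mathcal E(q,\Lambda)=\frac{\|y-f_q\|^2+N\,\mathbb E_q[b^2\Sigma]}{2\kappa^2}+N\,\mathrm{KL}(q\|\pi_\Lambda),\qquad F(\Lambda)=\inf_q\mathcal E(q,\Lambda),$$
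and the hyperprior penalty $D(\Lambda)=\operatorname{tr}(\Lambda/d)-\ln\det(\Lambda/d)-d\ge0$.

**Theorem 2.1.** *For every $\Lambda\succ0$, eq. (1) has a unique solution, and it minimises $\mathcal E(\cdot,\Lambda)$. For every closure and every $\alpha_0>0$, the function $F+\alpha_0D$ attains its minimum on $\mathcal L_+$. Every minimiser satisfies (2).*

*Proof.* The proof, a standard variational argument, is in section A. □

> **Definition: critical noise.** Fix a variance budget $B$ and a level $\eta>0$. A closure *learns at noise $\kappa$* if every target in the class has some $\Lambda\in\mathcal L_+$ with $\operatorname{tr}\Lambda^{-1}\le B$ whose solution of (1) satisfies $m_y\ge\eta$. The critical noise $\kappa_c$ is the supremum of these $\kappa$, or zero if there are none.

The budget keeps prior preactivations of order one. Some normalisation is needed to compare noise levels, because rescaling the weights of a ReLU is equivalent to rescaling $\sigma_a$.

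## 3 THEORY I: LIMITS OF SMALL CLOSURES

### 3.1 Learning requires a share of the variance

For a unit vector $v$, define its **variance share** $c_v(\Lambda)=v^\top Cv/\operatorname{tr}C$. Write $c_j=c_{e_j}$, so that $\sum_jc_j=1$.

**Lemma 3.1.** *Let $v=e_j$ for any $j\in S$ in the parity case, and let $v$ be the target direction in the single-index case. If $\operatorname{tr}C\le B$, then at every width the solution of (1) satisfies*
$$m_y\le\frac{\sigma_a^2B\,(2+\sigma_a^2B+2\kappa^2)}{\kappa^4}\;c_v(\Lambda).$$

*Proof.* Section B.1. □

To learn a parity at constant noise, a closure must therefore give a constant share to all $k$ relevant coordinates at once.

### 3.2 How many targets can a closure select?

**Theorem 3.2.** *Let $\mathcal L$ have $n$ order parameters.*

*(i) For every $k\le d$,*
$$\sum_{|S|=k}\ \sup_{\Lambda\in\mathcal L_+}\ \prod_{j\in S}c_j(\Lambda)\ \le\ \frac1{k!}\binom{k(d-1)+n-1}{n-1}. \tag{3}$$
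*In particular, for fixed $k,n$, some $S$ satisfies $\sup_{\Lambda}\min_{j\in S}c_j(\Lambda)=O(d^{-(k+1-n)/k})$.*

*(ii) If $\mathcal L$ is diagonal, $n\le2k-1$ and $d\ge2k+1$, some $S$ of size $k$ satisfies*
$$\sup_{\Lambda}\min_{j\in S}c_j(\Lambda)\le(2k+1)2^{2k+3}/d .$$

*(iii) If $n<d$, some $v\in\{\pm d^{-1/2}\}^d$ satisfies*
$$\sup_{\Lambda}c_v(\Lambda)\le33\sqrt{(n/d)\ln(2ed/n)} .$$

*Proof.* Sections B.2–B.4. □

**Interpretation.** One order parameter only sets the overall scale. By (3), the others can give constant shares to at most $O(d^{\,n-1})$ supports, whereas there are $\Theta(d^k)$ supports to serve. The bound places no restriction on the size or numerical precision of the parameters.

**Theorem 3.3.** *For a closure with $n$ order parameters, the following bounds hold uniformly in the width. The constants depend only on $k,B,\eta,\sigma_a$.*
$$\kappa_c^2=\begin{cases}O\big(d^{-(k+1-n)/(2k)}\big)&\text{parity},\ n\le k,\\[2pt] O\big(d^{-1/2}\big)&\text{parity, diagonal closure},\ n\le2k-1,\\[2pt] O\big([(n/d)\ln(2ed/n)]^{1/4}\big)&\text{single-index},\ n<d.\end{cases}$$

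*Proof.* Section B.5. □

## 4 THEORY II: MINIMAL CLOSURES

### 4.1 Selecting features with few order parameters

Both parity constructions start from the precision profile
$$\rho_j=zR^{\,j}+R^{-j}Q(j)^2. \tag{4}$$
Here $R$ is large and fixed, $z>0$, and $Q$ is monic of degree $k-1$. The roots of $Q$ select $k-1$ indices. The crossover between the two terms selects one more.

A diagonal closure must pay for $z$ and for all $2k-1$ coefficients of $Q^2$. A non-diagonal closure only needs $z$ and the $k$ coefficients of $Q$, because inverting the precision matrix performs the squaring through a Schur complement.

We say that a closure *$\varepsilon$-realises* a matrix if some $\Lambda\in\mathcal L_+$ with $\operatorname{tr}\Lambda^{-1}=1$ has $\Lambda^{-1}$ within $\varepsilon$ of it in Frobenius norm.

**Theorem 4.1.** *Let $\varepsilon>0$.*

*(i) For $k\le d$, one diagonal closure with $2k$ order parameters $\varepsilon$-realises $\frac1k\sum_{j\in S}e_je_j^\top$ for every $S$ of size $k$.*

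*(ii) Let $u_1,\dots,u_L\in\mathbb R^d$ be linearly independent unit vectors, with $1\le h\le L\le d/h$. One closure with $h+1$ order parameters $\varepsilon$-realises $\frac1h\sum_{j\in I}u_ju_j^\top$ for every $I\subseteq[L]$ of size $h$.*

*(iii) The exponent $(k+1-n)/k$ for the variance share in theorem 3.2(i) is attained whenever $n\ge2$ and $n-1$ divides $k$.*

*Proof.* Section C.1. □

For parity we apply (ii) with $h=k$, taking the $u_j$ to be normalised indicators of disjoint blocks of about $k$ coordinates. Every support lies in $k$ of these blocks. We call the result the block closure.

### 4.2 The free energy selects the target

**Theorem 4.2.** *Fix an even $k\ge2$. There are $\eta,A>0$, depending only on $k$, with the following property. For every width $N$ there is $\kappa_0>0$, and for every $\kappa\le\kappa_0$ there is $B<\infty$, both independent of $d$. For each $d\ge k^2$ there are two closures and a number $\alpha_*=\alpha_*(d,k)>0$ such that the statements below hold for every parity of size $k$, every $\alpha_0\in(0,\alpha_*]$, and every minimiser $\Lambda$ of $F+\alpha_0D$ on the closure.*

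*(i) The first closure has $k+1$ order parameters, and $\operatorname{tr}\Lambda^{-1}\le B$ and $m_y\ge\eta$.*

*(ii) The second is diagonal with $2k$ order parameters. It satisfies the same bounds, and also $\|y-f_q\|^2\le A/N$.*

*For single-index targets, the conclusion of (i) holds in every dimension for the tridiagonal closure, which has $2d-1$ order parameters. The constants then depend on $p$ in place of $k$.*

*Proof.* Sections C.2 and C.3. □

The closure and the hyperprior are the same for all targets in the class. By theorem 2.1, each minimiser solves the fixed point equations (1) and (2).

## 5 RESULTS

Call a sequence of closures $(\mathcal L_d)$ **dimension-free** if, for some fixed $N,\kappa,B,\eta$, it learns at noise $\kappa$ for all large $d$. Theorems 3.3 and 4.2 combine as follows.

**Corollary 5.1.** *In the infinite-data ReLU MF theory (1), the least number of order parameters of a dimension-free linear closure is*

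- *exactly $k+1$ for $k$-sparse parity with even $k$;*
- *exactly $2k$ for the same targets if the closure is diagonal;*
- *$\Theta(d)$ for even Hermite single-index targets in arbitrary directions.*

For $k=4$, the parity order used by Anonymous (2026), five order parameters suffice in every large dimension and four do not. Among diagonal closures, eight suffice and seven do not.

## 6 DISCUSSION

Among linear closures, the cost of a dimension-free threshold for sparse parity is set by $k$ alone. A count of order $d$ becomes necessary when the relevant direction may be dense. At that count, tridiagonal precisions already cover every direction.

**Limitations.** Our results concern the MF equations at infinite data. We do not show that the reduced closures reproduce the learning curves of Langevin-trained networks, or that fixed-point iteration finds the global minimum. The minimal closures are badly conditioned, and $\alpha_*$ decreases rapidly with $d$. Section C.4 shows that, in the diagonal case, one extra order parameter makes all scales polynomial in $d$.

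The block closure guarantees a constant overlap, which may be small. For arbitrarily small test error, we only place the minimum over non-diagonal closures between $k+1$ and $2k$. We do not claim that the decay rates of $\kappa_c$ in theorem 3.3 are sharp. Finally, the lower bounds do not cover non-Gaussian priors or nonlinear families of precisions.

## REFERENCES

T. W. Anderson. Estimation of covariance matrices which are linear combinations or whose inverses are linear combinations of given matrices. In *Essays in Probability and Statistics*, 1970.

Anonymous. Weight anisotropy in mean-field theory: Learning on isotropic data. Submitted to ICLR 2027, 2026.

D. L. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *PNAS*, 102, 2005.

D. Gale. Neighborly and cyclic polytopes. In *Convexity*, Proc. Sympos. Pure Math. 7, 1963.

D. J. C. MacKay. Bayesian non-linear modeling for the prediction competition. In *Maximum Entropy and Bayesian Methods*, 1996.

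N. Rubin, O. Davidovich, and Z. Ringel. Mitigating the curse of detail: Scaling arguments for feature learning and sample complexity. arXiv:2512.04165, 2025.

N. Rubin, I. Seroussi, and Z. Ringel. Grokking as a first order phase transition in two layer networks. arXiv:2310.03789, 2024.

B. Sturmfels and C. Uhler. Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry. *Ann. Inst. Statist. Math.*, 62, 2010.

M. E. Tipping. Sparse Bayesian learning and the relevance vector machine. *JMLR*, 1, 2001.

Z. Wang, H. Yin, L. Liu, H. Tong, Y. Song, G. Wong, and S. See. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.

## A THE FREE ENERGY: PROOF OF THEOREM 2.1

**Step 1: Fixed precision.** For $r\in L^2$, define a law $q_r$ and its normaliser $Z(\Lambda,r)$ by
$$\frac{dq_r}{d\pi_\Lambda}=\frac1{Z(\Lambda,r)}\exp\Big(\frac{\|r\|^2-\|r-b\phi_w\|^2}{2\kappa^2}\Big). \tag{5}$$
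Equation (1) says that $q=q_r$ with $r=y-f_q$. Set
$$G(\Lambda,r)=\frac{2\langle r,y\rangle-\|r\|^2}{2\kappa^2}-N\ln Z(\Lambda,r).$$
The exponent in (5) is affine in $r$ and at most $\|r\|^2/(2\kappa^2)$. Hence $G$ is continuous in each argument and strongly concave in $r$. Dominated convergence gives
$$\nabla_rG=(y-r-f_{q_r})/\kappa^2.$$
The unique maximiser in $r$ therefore gives the unique solution of (1).

Expanding $\mathrm{KL}(q\|q_r)$ shows that, for every $r$ and every $q$ of finite energy,
$$\mathcal E(q,\Lambda)=G(\Lambda,r)+\frac{\|y-f_q-r\|^2}{2\kappa^2}+N\,\mathrm{KL}(q\|q_r).$$
Taking $r$ to be the maximiser proves that the solution minimises $\mathcal E$, and that
$$F(\Lambda)=\max_rG(\Lambda,r). \tag{6}$$

**Step 2: Optimising the precision.** The function $F$ is nonnegative, and lower semicontinuous by (6). The sublevel sets of $D$ are compact subsets of the positive definite cone. Thus a minimiser $\Lambda_*$ exists.

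Let $q_*$ be its solution of (1). We have $F\le\mathcal E(q_*,\cdot)$, with equality at $\Lambda_*$. So $\Lambda_*$ also minimises $\mathcal E(q_*,\cdot)+\alpha_0D$ on $\mathcal L_+$. Up to a constant, this function is
$$\frac N2\,\mathbb E_{q_*}[w^\top\Lambda w]+\frac{\alpha_0}d\operatorname{tr}\Lambda-\Big(\alpha_0+\frac N2\Big)\ln\det\Lambda .$$
Differentiating in direction $M_i$ gives (2). □

## B PROOFS OF THE LOWER BOUNDS

### B.1 Proof of lemma 3.1

In both settings, $y$ has mean zero conditionally on the component of $x$ orthogonal to $v$. Thus $J(w-(v^\top w)v)=0$. Since ReLU is 1-Lipschitz and the inputs are isotropic, $J$ is 1-Lipschitz. It follows that $|J(w)|\le|v^\top w|$.

Let $r=y-f_q$. Integrating over $b$ in (1) gives $\mathbb E_q[b\mid w]=\langle r,\phi_w\rangle/(\kappa^2/\sigma^2+\Sigma(w))$. Hence $f_q=\mathcal Tr$, where
$$\mathcal T=N\,\mathbb E_q\,\frac{\phi_w\otimes\phi_w}{\kappa^2/\sigma^2+\Sigma(w)}\succeq0 .$$
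Therefore $r=(1+\mathcal T)^{-1}y$, so $\|r\|\le1$, and
$$m_y=\langle y,\mathcal T(1+\mathcal T)^{-1}y\rangle\le\langle y,\mathcal Ty\rangle\le\frac{N\sigma^2}{\kappa^2}\,\mathbb E_q(v^\top w)^2. \tag{7}$$

Jensen's inequality gives $\ln Z(\Lambda,r)\ge-\sigma^2\operatorname{tr}C/(4\kappa^2)$. By (5) and $\|r\|\le1$,
$$\mathrm{KL}(q\|\pi_\Lambda)\le(2+\sigma^2B)/(4\kappa^2).$$
The variable $X=(v^\top w)^2/(4v^\top Cv)$ satisfies $\mathbb E_{\pi_\Lambda}e^X=\sqrt2$. The entropy inequality $\mathbb E_qX\le\mathrm{KL}(q\|\pi_\Lambda)+\ln\mathbb E_{\pi_\Lambda}e^X$ now yields
$$\mathbb E_q(v^\top w)^2\le v^\top Cv\,\Big(\frac{2+\sigma^2B}{\kappa^2}+2\Big).$$
Substitute this in (7), and use $v^\top Cv\le Bc_v$ and $\sigma^2\le N\sigma^2\le\sigma_a^2$. □

### B.2 Proof of theorem 3.2(i)

We use a standard fact. If a square matrix $W$ has nonnegative entries and row sums at most $s$, then
$$\operatorname{tr}W\le s\operatorname{rank}W. \tag{8}$$
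Indeed, every eigenvalue has modulus at most $s$, and at most $\operatorname{rank}W$ eigenvalues, counted with multiplicity, are nonzero.

Write $M(\theta)=\sum_i\theta_iM_i$. For each $k$-set $S$, choose any $\Lambda_S=M(\theta_S)\in\mathcal L_+$. Define a matrix indexed by $k$-sets:
$$W_{S,S'}=\prod_{j\in S'}c_j(\Lambda_S).$$
Its row sums are at most $(\sum_jc_j)^k/k!=1/k!$. By Cramer's rule,
$$W_{S,S'}=\big(\operatorname{tr}\operatorname{adj}M(\theta_S)\big)^{-k}\prod_{j\in S'}\big(\operatorname{adj}M(\theta_S)\big)_{jj}.$$
The first factor only rescales row $S$. For each column $S'$, the second factor is a homogeneous polynomial of degree $k(d-1)$ in $n$ variables, evaluated at $\theta_S$. The space of such polynomials has dimension $\binom{k(d-1)+n-1}{n-1}$, which therefore bounds $\operatorname{rank}W$.

Apply (8) and take the supremum over each $\Lambda_S$ to obtain (3). The smallest of the $\binom dk$ summands is $O(d^{\,n-1-k})$. The last assertion follows from $\min_{j\in S}c_j\le(\prod_{j\in S}c_j)^{1/k}$. □

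### B.3 Proof of theorem 3.2(ii)

Write $M(\theta)_{jj}=\theta^\top z_j$ with $z_j\in\mathbb R^n$. Let $\delta=1/((2k+1)2^{2k+3})$ and
$$H(\Lambda)=\{j:c_j(\Lambda)>1/(\delta d)\}.$$
Then $|H(\Lambda)|\le\delta d$. If the claim fails, every nonempty set $I$ of size at most $k$ is contained in $H(\Lambda_I)$ for some $\Lambda_I\in\mathcal L_+$. Fix these choices.

Draw an ordered set $U$ of $2k+1$ indices uniformly without replacement. Condition on the indices $I$ in a specified set of at most $k$ positions. The index in any other position belongs to $H(\Lambda_I)$ with probability at most $\delta d/(d-k)\le2\delta$. A union bound over the positions gives total probability at most $2^{2k+1}(2k+1)\cdot2\delta=1/2$. So some $U$ satisfies
$$U\cap H(\Lambda_I)=I\qquad\text{for all }I\subset U\text{ with }1\le|I|\le k.$$

Radon's theorem states that any $n+2$ or more points of $\mathbb R^n$ can be split into two parts whose convex hulls meet. Apply it to $(z_j)_{j\in U}$, and let $I$ index the smaller part. Then $1\le|I|\le k$.

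Under $\Lambda_I$, every index in $I$ has strictly larger variance than every index in $U\setminus I$. Since $\Lambda_I$ is diagonal, it also has strictly smaller precision. The precision is a linear function of $z_j$, so the two convex hulls are disjoint. This is a contradiction. □

### B.4 Proof of theorem 3.2(iii)

Counting all polynomials of a given degree, as in section B.2, would lose a factor $\ln d$. We use a sharper count, based on the familiar specialisation of maximal minors to squarefree monomials.

**Lemma B.1.** *Let $M=(M_1,\dots,M_n)$ be any real $d\times d$ matrices, with $n<d$, and let $g\ne0$. Put $w(\theta)=\operatorname{adj}(M(\theta))\,g$. The monomials of degree $\nu$ in the entries of $w(\theta)$ span a space of polynomials in $\theta$ of dimension at most $(ed/n)^n2^{\nu+n}$.*

*Proof.* Choose an invertible $P$ with $Pg=e_d$. Since $\operatorname{adj}(PM(\theta))e_d=\det(P)\,w(\theta)$, we may assume $g=e_d$. Denote the dimension in question by $h(M)$.

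Let $\mathcal P$ be the space of forms of degree $\nu$ in $d$ variables $w$. Let $Y(w)$ be the $(d-1)\times n$ matrix with entries $(M_iw)_j$, for $j<d$ and $i\le n$. Let $\mathcal I(M)\subseteq\mathcal P$ be the degree-$\nu$ part of the ideal generated by its $n\times n$ minors.

The identity $M(\theta)w(\theta)=\det(M(\theta))e_d$ gives $Y(w(\theta))\theta=0$. So all these minors vanish at $w(\theta)$, and
$$h(M)\le\dim\mathcal P-\dim\mathcal I(M).$$

Both $h(M)$ and $\dim\mathcal I(M)$ are ranks of matrices whose entries are polynomials in $M$. Each is therefore maximal on a dense open set of tuples. Choose $M^*$ maximising both. For any tuples $M$ and $M^\circ$,
$$h(M)\le h(M^*)\le\dim\mathcal P-\dim\mathcal I(M^*)\le\dim\mathcal P-\dim\mathcal I(M^\circ).$$

Take $M_i^\circ=\operatorname{diag}(1^{i-1},\dots,d^{\,i-1})$. By the Vandermonde formula, its minors are nonzero multiples of all squarefree monomials of degree $n$ in $w_1,\dots,w_{d-1}$. A monomial outside $\mathcal I(M^\circ)$ involves at most $n-1$ of those variables, and possibly $w_d$. The number of such monomials is at most
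$$\binom{d-1}{n-1}\binom{\nu+n-1}{n-1}\le(ed/n)^n2^{\nu+n}.\qquad□$$

**Step 1: From covariances to vectors.** Let $V=\{\pm d^{-1/2}\}^d$. Suppose each $v\in V$ has a covariance $C_v$ from the closure with $\operatorname{tr}C_v=1$ and $v^\top C_vv\ge\omega>0$. Draw $g\sim\mathcal N(0,I_d)$.

The Gaussian $v^\top C_vg$ has standard deviation $|C_vv|\ge\omega$. Its absolute value is thus at least $\omega/2$ with probability above $0.6$. Also $\mathbb E|C_vg|^2\le1$, so $|C_vg|\le2$ with probability at least $3/4$. Both events hold with probability above $1/3$.

By averaging, there are $g\ne0$ and $V'\subseteq V$ with $|V'|\ge|V|/3$ such that the unit vectors $w_v=C_vg/|C_vg|$ satisfy $|v^\top w_v|\ge\omega/4$ for all $v\in V'$.

**Step 2: Trace against rank.** Set $\ell=\lceil n\ln(2ed/n)\rceil$ and $W_{v,v'}=(w_v^\top v')^{2\ell}$ for $v,v'\in V'$. Each $w_v$ is a multiple of some $w(\theta_v)$, so lemma B.1 gives
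$$\operatorname{rank}W\le(2ed/n)^n4^\ell\le(4e)^\ell .$$
Even moments of Rademacher sums are bounded by the corresponding Gaussian moments. Hence every row sum is at most $|V|\,(2\ell-1)!!\,d^{-\ell}\le|V|(\ell/d)^\ell$. By (8),
$$\tfrac13(\omega/4)^{2\ell}\le(4e\ell/d)^\ell .$$
Therefore $\omega^2\le192e\,\ell/d<33^2(n/d)\ln(2ed/n)$, which proves the claim. □

### B.5 Proof of theorem 3.3

Take the target supplied by theorem 3.2, and let $c\le1$ be the corresponding supremum of shares. If the closure learns at noise $\kappa$, lemma 3.1 gives
$$\kappa^4\le A_0c\,(1+\kappa^2),\qquad A_0=\sigma_a^2B(2+\sigma_a^2B)/\eta .$$
Hence $\kappa^2\le A_0c+\sqrt{A_0c}\le(A_0+\sqrt{A_0})\sqrt c$. Insert the three bounds on $c$. □

## C PROOFS FOR THE CONSTRUCTIONS

### C.1 Proof of theorem 4.1

**Lemma C.1.** *Let $I\subseteq[L]$ have size $h\ge1$. For each $R>1$ one can choose $z>0$ and a monic $Q$ of degree $h-1$ so that the profile (4) satisfies*
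$$\frac{\rho_j^{-1}}{\sum_{i\le L}\rho_i^{-1}}\longrightarrow\frac{\mathbf 1\{j\in I\}}h\qquad(R\to\infty).$$

*Proof.* Let $t=\max I$, $Q_0(X)=\prod_{j\in I\setminus\{t\}}(X-j)$ and $\mu=1+Q_0(t)^2$. Take $z=R^{-2t}$. Let $Q$ be the monic polynomial of degree $h-1$ with
$$Q(j)=\sqrt{\mu R^{\,j-t}}\qquad(j\in I\setminus\{t\}).$$
These values tend to zero, so $Q\to Q_0$ by Lagrange interpolation. Now
$$R^t\rho_j=R^{\,j-t}+R^{\,t-j}Q(j)^2 .$$
This tends to $\mu$ for every $j\in I$, including $j=t$. For $j>t$, the first term diverges. For $j<t$ outside $I$, the second diverges because $Q_0(j)\ne0$. □

There are finitely many sets $I$, so one large $R$ achieves any prescribed accuracy for all of them.

**Part (i).** Take $h=k$ and $L=d$. Every profile (4) lies in the span of the $2k$ vectors
$$(R^{\,j})_{j\le d},\qquad(j^iR^{-j})_{j\le d}\quad(0\le i\le2k-2).$$
Use the corresponding diagonal matrices. Rescaling $\Lambda$ makes $\operatorname{tr}\Lambda^{-1}=1$, and lemma C.1 applies.

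**Part (ii).** Put $\zeta_j=(1,j,\dots,j^{h-2})\in\mathbb R^{h-1}$. A monic $Q$ of degree $h-1$ has the form $Q(j)=j^{h-1}+\zeta_j^\top\xi$, with $\xi\in\mathbb R^{h-1}$. Take $R$ large enough that
$$E_j=R^{\,j}I_{h-1}-R^{-j}\zeta_j\zeta_j^\top\succ0\qquad(j\le L).$$
For a further constant $\tau>0$, define $h\times h$ blocks
$$\Gamma_j(\theta_0,\xi,\theta_1)=\begin{pmatrix}R^{\,j}\theta_1+R^{-j}\big(j^{2h-2}\theta_0+2j^{h-1}\zeta_j^\top\xi\big)&\tau\xi^\top\\[2pt] \tau\xi&\tau^2\theta_0E_j^{-1}\end{pmatrix}.$$
For $h=1$, only the upper left entry is present. The matrix
$$\Gamma=\Gamma_1\oplus\dots\oplus\Gamma_L\oplus\tau^2\theta_0I_{d-hL}$$
is linear in the $h+1$ parameters $(\theta_0,\xi,\theta_1)$.

Given $I$, take $z$ and $\xi$ from lemma C.1, and set $\theta_0=1$ and $\theta_1=z+|\xi|^2$. The Schur complement of the lower right block of $\Gamma_j$ is
$$R^{\,j}(z+|\xi|^2)+R^{-j}\big(j^{2h-2}+2j^{h-1}\zeta_j^\top\xi\big)-\xi^\top E_j\xi=zR^{\,j}+R^{-j}Q(j)^2=\rho_j>0 .$$
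Thus $\Gamma\succ0$. Block inversion gives
$$\Gamma_j^{-1}=\frac1{\rho_j}\begin{pmatrix}1\\-E_j\xi/\tau\end{pmatrix}\begin{pmatrix}1\\-E_j\xi/\tau\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&E_j/\tau^2\end{pmatrix}\longrightarrow\frac{e_1e_1^\top}{\rho_j}\qquad(\tau\to\infty).$$

Choose an invertible $P$ that maps the first basis vector of block $j$ to $u_j$, for each $j\le L$. The matrices $\Lambda=P^{-\top}\Gamma P^{-1}$ form a closure with $h+1$ order parameters. At the chosen parameters,
$$\Lambda^{-1}\longrightarrow\sum_{j\le L}\rho_j^{-1}u_ju_j^\top\qquad(\tau\to\infty).$$
Choose $R$, and then $\tau$, large enough for all $I$, and normalise the trace.

**Part (iii).** Put $h=n-1$ and $s=k/h$, and let $d$ be large. Split $[d]$ into $g=\lfloor(d/h)^{1/s}\rfloor$ nonempty groups of size at most $2d/g$. Take the normalised indicators of all unions of $s$ groups. Their number $\binom gs$ lies between $h$ and $d/h$, so an arbitrarily small perturbation makes them linearly independent unit vectors.

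Every $k$-set is covered by $h$ distinct such unions. Part (ii), with a small enough perturbation and $\varepsilon$, gives each of its coordinates a share of at least $g/(4hsd)=\Omega(d^{\,h/k-1})$. □

### C.2 From one good prior to the free-energy minimum

Define $\lambda(C)=\mathbb E_{w\sim\mathcal N(0,C)}J(w)^2$. Since $J$ is Lipschitz, $\lambda$ is continuous on the positive semidefinite matrices.

**Lemma C.2.** *Let $0<\lambda_0\le1/2$. Suppose some $\Lambda_0=C_0^{-1}\in\mathcal L_+$ satisfies*
$$\operatorname{tr}C_0=1,\qquad\lambda(C_0)\ge\lambda_0,\qquad\alpha_0D(\Lambda_0)\le1 .$$
*Then for $\kappa\le\kappa_0(\lambda_0,N,\sigma)$, every minimiser $\Lambda_*$ of $F+\alpha_0D$ on $\mathcal L_+$ has $m_y\ge\lambda_0^2/8$ and $\operatorname{tr}\Lambda_*^{-1}\le B(N,\kappa,\sigma)$. If $y$ is a parity and $C_0$ is diagonal, its test error is also at most $2/(N\lambda_0^2)$.*

*Proof.* **Step 1: A trial law.** Let $K=\mathbb E_{w\sim\mathcal N(0,C_0)}\,\phi_w\otimes\phi_w$. Then $K\succeq0$, $\operatorname{tr}K=1/2$ and $\langle y,Ky\rangle=\lambda(C_0)$. For $s,t>0$, define $q$ by
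$$w\sim\mathcal N(0,C_0),\qquad b\mid w\sim\mathcal N\big(tJ(w)/N,\ s^2/N^2\big).$$
Then $f_q=tKy$. Using $J^2\le\Sigma$, $\mathbb E\Sigma=1/2$ and $\mathbb E\Sigma^2\le3/4$, we get
$$N\,\mathbb E_q[b^2\Sigma]\le\frac{t^2+s^2}N,\qquad \mathrm{KL}(q\|\pi_{\Lambda_0})\le\Big|\ln\frac{N\sigma}s\Big|+\frac{t^2+s^2}{2N^2\sigma^2}=:\Delta(s,t).$$
Let $f_*$ be the predictor at $\Lambda_*$. Every term of $\mathcal E+\alpha_0D$ is nonnegative, so
$$\|y-f_*\|^2\le2\kappa^2F(\Lambda_*)\le\|y-tKy\|^2+\frac{t^2+s^2}N+2\kappa^2\big(N\Delta(s,t)+1\big). \tag{9}$$

**Step 2: Overlap.** Take $s=t=\lambda_0/3$. Since $\|Ky\|\le1/2$, the first two terms on the right of (9) sum to at most $1-2t\lambda_0+3t^2=1-\lambda_0^2/3$. For small enough $\kappa_0$, the whole right side is at most $1-\lambda_0^2/4$. Now $\|y-f_*\|^2\ge1-2m_y$ gives $m_y\ge\lambda_0^2/8$.

**Step 3: Total variance.** Step 2 also gives $F(\Lambda_*)\le1/(2\kappa^2)$. Use (6) at $r=0$ and integrate over $w$. With $C_*=\Lambda_*^{-1}$ and $b\sim\mathcal N(0,\sigma^2)$,
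$$e^{-1/(2N\kappa^2)}\le Z(\Lambda_*,0)=\mathbb E_b\det\Big(I_d+\frac{b^2C_*}{2\kappa^2}\Big)^{-1/2}\le\mathbb E_b\Big(1+\frac{b^2\operatorname{tr}C_*}{2\kappa^2}\Big)^{-1/2}.$$
The last expression tends to zero as $\operatorname{tr}C_*\to\infty$. This bounds $\operatorname{tr}C_*$ in terms of $N,\kappa,\sigma$ alone.

**Step 4: Diagonal priors.** If $C_0$ is diagonal, the law of $w$ is invariant under coordinate sign changes. The kernel $K(x,x')$ on the cube then depends only on $(x_jx_j')_{j\le d}$. So every parity is an eigenfunction, and $Ky=\lambda(C_0)y$.

Take $s=1$ and $t=1/\lambda(C_0)\le1/\lambda_0$ in (9). The first term on the right vanishes, and the second is at most $5/(4N\lambda_0^2)$. Decreasing $\kappa_0$ if necessary gives the claim. □

### C.3 Proof of theorem 4.2

**Parity.** For (i), partition $[d]$ into $L=\lfloor d/k\rfloor\ge k$ blocks, each of size between $k$ and $2k-1$. For (ii), use singleton blocks. Let $u_j$ be the normalised indicator of block $j$. Given $S$, choose a set $I$ of $k$ blocks whose union $U$ contains $S$, and put $C_I=\frac1k\sum_{j\in I}u_ju_j^\top$.

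We first show that $J(\mathbf 1_U)\ne0$. Let $X=\sum_{j\in U}x_j$. As $k\ge2$, we have $J(\mathbf 1_U)=\frac12\mathbb E[\chi_S|X|]$.

If $|U|$ is odd, then $X$ is an odd integer, and $|X|=\frac12(|X+1|+|X-1|)$. Adding an independent sign to $X$ then leaves the expectation unchanged. We may therefore assume that $|U|$ is even. The identity $|X|=\frac2\pi\int_0^\infty(1-\cos tX)\,t^{-2}\,dt$ gives
$$J(\mathbf 1_U)=\frac{(-1)^{k/2+1}}\pi\int_0^\infty\frac{\sin^k t\,\cos^{|U|-k}t}{t^2}\,dt\ne0,$$
because both exponents are even.

The vector $\mathbf 1_U$ lies in the support of $\mathcal N(0,C_I)$, and $J$ is continuous. Hence $\lambda(C_I)>0$. Since $|U|<2k^2$, the number of possible pairs $(S,C_I)$, up to relabelling coordinates and deleting those outside $U$, is bounded in terms of $k$. Therefore $\lambda(C_I)\ge2\lambda_0$ for some $\lambda_0>0$ depending only on $k$.

Apply theorem 4.1(ii) with $h=k$, or theorem 4.1(i), with $\varepsilon$ small enough. By continuity of $\lambda$, each $S$ has some $\Lambda_S\in\mathcal L_+$ with $\operatorname{tr}\Lambda_S^{-1}=1$ and $\lambda(\Lambda_S^{-1})\ge\lambda_0$. Choose $\alpha_*$ so that $\alpha_*D(\Lambda_S)\le1$ for all of these finitely many matrices. Lemma C.2 proves (i) and (ii), with $\eta=\lambda_0^2/8$ and $A=2/\lambda_0^2$.

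**Single-index targets.** Two Gaussian integrations by parts give
$$J(\pm v)=\mathrm{He}_{p-2}(0)/\sqrt{2\pi\,p!}\ne0.$$
By homogeneity, $\lambda(vv^\top)=J(v)^2=:2\lambda_0$, which depends only on $p$.

If all entries of $v$ are nonzero, the tridiagonal matrix
$$\sum_{j<d}(v_{j+1}e_j-v_je_{j+1})(v_{j+1}e_j-v_je_{j+1})^\top$$
is positive semidefinite, and its kernel is spanned by $v$. After adding $\varepsilon I_d$, its inverse, normalised to trace one, tends to $vv^\top$ as $\varepsilon\to0$.

Such vectors are dense in the sphere. So every target has a tridiagonal precision with $\operatorname{tr}C=1$ and $\lambda(C)>\lambda_0$. For fixed $C$, this inequality is an open condition on $v$. By compactness, finitely many precisions serve all directions. Choose $\alpha_*$ as before and apply lemma C.2. □

### C.4 A diagonal closure with polynomial scales

Take $M_i=\operatorname{diag}(1^i,\dots,d^{\,i})$ for $0\le i\le2k$. This closure contains the isotropic prior. Its $2k+1$ order parameters are the moments $\sum_jj^i\,\mathbb E_qw_j^2$ of the variance profile.

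Following the classical squared-polynomial construction, set
$$\rho_j=1+d^2\prod_{i\in S}(j-i)^2 .$$
The variances on $S$ equal one, and all the others sum to at most $1/d$. Normalise the trace to one. Since $J$ is 1-Lipschitz, $\lambda(C)$ tends to $\lambda(\frac1k\sum_{j\in S}e_je_j^\top)\ge2\lambda_0$ as $d\to\infty$, uniformly in $S$.

The normalised precisions lie between $1$ and $O(d^{2k+2})$, so $D=O(d^{2k+2})$. By lemma C.2, the conclusions of theorem 4.2(ii) hold for this closure for even $k$ and all large $d$, with $\alpha_*=\Omega(d^{-2k-2})$. □
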